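# A Provable Hierarchy of Backward Scans in Hybrid Linear-Full Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear attention layer can scan a prompt backward as cheaply as forward. We determine what this freedom is worth in a hybrid Transformer whose full attention layers remain causal. Describe a hybrid by a word that has an $\mathsf F$ for each full layer and a $\mathsf B$ for each stack of linear layers containing a backward scan. We prove that small hybrids of one pattern simulate those of another if and only if the first word contains the second as a subsequence. In every other case there is an unconditional gap between logarithmic and polynomial size. Thus backward scans form a strict hierarchy, and no constant number of full layers makes up for a missing one. For the simplest case we prove more. One backward layer, one softmax head and one forward layer solve a task that is hard on average for any fixed number of full layers followed by two-way scans, even with nearly linear recurrent state and chain of thought.

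## 1 Introduction

Hybrid language models interleave a few layers of causal full attention with many layers of linear attention. Ye, He, Liao, Wu and Lu [1], building on Chen, Peng and Wu [2], showed that the linear layers cannot compensate for missing full layers. Their task is $L$-sequential function composition. It is easy for $L+1$ full layers, but needs polynomial width with $L-1$ full layers, even if each is followed by $2^{3L^2}$ linear layers.

This hardness depends on the direction of the scan. The prompt lists tables $z_L,\dots,z_1$, a starting point $z_0$ and a query $w$. From right to left, these appear in exactly the order in which they are used. One backward recurrence with $O(\log n)$ bits therefore computes the answer, and one forward recurrence carries it to the last token. No full attention is needed, and the two layers can sit anywhere in the network.

This leads to our question: *is one backward scan, placed anywhere, all that a hybrid can gain from direction, or do the number and positions of backward scans matter?* We show that both matter. A backward layer can tell every token what the question is, and a later full layer then lets all tokens work on that question in parallel. Earlier attention and later scans cannot replace this combination.

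### 1.1 Our result

Let $n$ be the prompt length. The *width* of a hybrid is $W=6Hdp$, where its full layers have $H$ heads of dimension $d$ and precision $p$. Its *state* $S$ is the total number of recurrent state bits over all linear layers.

To obtain its *pattern*, list the layers in the order they are applied. Write $\mathsf F$ for a full layer and $\mathsf B$ for a backward linear layer, omit the forward linear layers, and merge consecutive $\mathsf B$'s. The patterns are the words that do not contain $\mathsf{BB}$.

Our lower bounds allow arbitrary recurrences. Our upper bounds use *basic* hybrids, which have one head, constant dimension, precision $O(\log n)$, and linear attention with a constant feature map.

**Theorem 1.1.** *Let $\pi$ be a nonempty pattern, let $L,\Gamma\ge1$ be integers, and put $K=|\pi|+L$. There is an explicit task on*
$$n=(70K^3\Gamma)^{(L+1)(|\pi|+1)}$$
*tokens with the following properties.*

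1. *A basic hybrid of pattern $\pi$ solves it, using $O(|\pi|)$ layers and one backward layer for each $\mathsf B$.*
2. *If a hybrid with at most $L$ full layers and $W,S\le\Gamma$ solves it, then its pattern contains $\pi$ as a subsequence.*

*The answer is read at the last token if $\pi$ ends in $\mathsf F$, and at the first token otherwise.*

Let $\mathcal C(\pi)$ be the class of families of sequence-to-sequence tasks that hybrids of pattern $\pi$ solve with $W,S=n^{o(1)}$.

**Corollary 1.2.** *$\mathcal C(\pi)\subseteq\mathcal C(\pi')$ if and only if $\pi$ is a subsequence of $\pi'$.*

One direction follows by inserting idle layers, and the other is Theorem 1.1 with $\Gamma\to\infty$. For example, $(\mathsf{BF})^r$ cannot be simulated with $r-1$ backward layers and any constant number of full layers. The patterns $\mathsf{BFF}$ and $\mathsf{FBF}$, which use the same layers, are incomparable. Both examples read the answer at the last token.

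For $\pi=\mathsf{BF}$ we obtain a stronger statement.

**Theorem 1.3.** *There is an absolute constant $C$ such that, for all integers $L\ge1$ and $S\ge W\ge1$, an explicit task on $n\le S\,(CL^3W)^{2L}$ tokens has the following properties.*

1. *A basic hybrid with three layers (backward, full, forward) outputs the answer at the last token.*
2. *Consider any hybrid with at most $L$ full layers, width at most $W$ and state at most $S$, in which no backward layer precedes a full layer. It errs on at least half of the inputs, even with $S/W$ steps of chain of thought.*

For fixed $L$ and small $\varepsilon>0$, this excludes width $\Theta(n^{\varepsilon/(2L)})$ together with state $\Theta(n^{1-\varepsilon})$. At polylogarithmic size it reaches $L=\Omega(\log n/\log\log n)$.

*Table 1: The size $\max(W,S)$ needed, for constant $L$.*

| Model | $(L+1)$-sequential composition | Task of Theorem 1.3, with $S=W$ |
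|---|---|---|
| Hybrid of [1] with $L$ full layers | $n^{\Omega(1)}$ [1] | $n^{\Omega(1)}$ |
| Pattern $\mathsf F^L\mathsf B$ | $O(\log n)$ | $n^{\Omega(1)}$ |
| Pattern $\mathsf{BF}$ | $O(\log n)$ | $O(\log n)$ |

Theorem 1.3 also has a consequence for ordinary Transformers. The question in its task is the last token. If that token is also copied to the front, three small full layers suffice (Appendix A). Without the copy, neither constant depth nor a nearly linear chain of thought lets a small Transformer succeed.

### 1.2 Organization and overview

Section 2 defines the models and tasks. Section 3 shows that fixing the linear transcripts turns several runs of a hybrid into one forgetful protocol, in which the layers before a backward scan are paid for only once. Section 4 proves an exponentially small correlation bound for such protocols. Sections 5 and 6 deduce the lower bounds of Theorems 1.1 and 1.3. Appendix A gives the constructions.

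### 1.3 Related work

**Lower bounds for decoders and hybrids.** Forgetful players, tables of rapidly growing length, and a query hidden at the end of the prompt come from [2]. Linear transcripts were added in [1]. Both papers obtain width exponents that are exponentially small in $L$, whereas ours are $\Omega(1/L)$ for fixed $\pi$. The case $\pi=\mathsf F^a$ of Theorem 1.1 is a depth hierarchy of their kind. Our subject is the patterns containing $\mathsf B$. Eitan, Yehudai and Maron [3] prove strong bounds for hybrid blocks with one full layer.

**Direction of the scan.** Backward scans are used in bidirectional state-space models [4]. Arora et al. [5] show that the order of the input governs the memory of recurrent models. Kozachinskiy, Opazo and Urrutia [6] separate unmasked from causal linear attention on indexing. Indexing is easy for softmax attention, while our bounds hold against many softmax layers combined with two-way scans.

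**Order of layers.** Merrill et al. [7] ask whether repeated alternation of attention and forward recurrence adds power. We answer the analogous question for backward recurrence. Cooper et al. [8] separate orderings of forward recurrences and windowed attention by a subsequence condition. Their bounds rely on limited windows, and the gap is a constant factor when only the multiplicities of layers are insufficient. Here attention is global and every gap is polynomial.

**Communication complexity.** Our task is built from generalized inner products, and we use the repeated Cauchy–Schwarz argument of Babai, Nisan and Szegedy [9]. Here each application also removes one attention layer. Preprocessing before a query arrives is the theme of Pătraşcu's multiphase problem [10]. Running many queries while paying once for a shared message is a known device, used for example in [11]. Section 5 is in the spirit of round elimination [12].

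## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. Logarithms are binary. For a prime $q$, let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Expectations are over uniform inputs. All models are deterministic. Embeddings, MLPs and output maps are arbitrary position-wise functions, which may depend on the position and on the residual stream.

### 2.1 Full attention

We fix a rounding convention, with $p\ge\log(2n)$. In each head, the query-key scores $c_{ij}$ and the coordinates of the values $v_j$ are $p$-bit fixed-point numbers. For $j\le i$, let $e_{ij}$ be $\exp(c_{ij}-\max_{j'\le i}c_{ij'})$, rounded down to a multiple of $2^{-p}$. The head returns
$$\sum_{j\le i}e_{ij}v_j\Big/\sum_{j\le i}e_{ij},$$
where the sums are exact and the quotient is rounded to $p$ bits.

Let $I$ be an interval to the left of position $i$. The *reply* of $I$ to $i$ lists, for each head, first $\max_{j\in I}c_{ij}$ and then the parts of the two sums coming from $I$. It takes at most $H(p+2p+3dp)\le W$ bits. The lower bounds use the convention only through these short replies, which play the role of the soft transcripts in [1].

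### 2.2 Forward and backward linear attention

A *forward layer* computes $h_i=g_i(x_i,h_{i-1})$ from a fixed $h_0$ and outputs $f_i(x_i,h_i)$. The functions are arbitrary, and the states $h_i$ are bit strings of a fixed length. A *backward layer* computes $h_i=g_i(x_i,h_{i+1})$ from a fixed $h_{n+1}$ instead.

A linear attention layer is such a recurrence with $Hd(d+1)p$ state bits [1, Lemma 2.2]. With a constant feature map, it averages the values over a prefix, or over a suffix when run backward. A *hybrid* is any sequence of full, forward and backward layers. We number its layers from $1$.

### 2.3 Tasks

**Definition 2.1 (Guided path sum).** Let $a\ge1$, $b\ge0$ and $k=a+b$. Fix integers $m\ge1$ and $\Delta,D\ge2$. An *$(a,b)$-forest* has levels $0,\dots,k$, with $m$ roots at level $0$. Each node at level $j-1$ has $D_j$ children, where
$$(D_1,\dots,D_k)=(\underbrace{\Delta,\dots,\Delta}_{a-1},\underbrace{D,\dots,D}_{b},1).$$
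Level $j$ has $n_j=mD_1\cdots D_j$ nodes. For a leaf $u$, let $u^{(j)}$ be its ancestor at level $j$. The *label* of $u$ is the element of $[D]^b$ that lists the child indices of $u^{(a)},\dots,u^{(k-1)}$.

The input $z=(z_k,\dots,z_0)$ consists of tables, where $z_j$ assigns an element of $\mathbb F_q$ to each node of level $j$. For a *guide* $w\in[D]^b$, put
$$G_w(z)=\sum_{u\text{ with label }w}\ \prod_{j=0}^k z_j(u^{(j)}).$$

The tables are written in the order $z_k,\dots,z_0$, with one entry per token. They occupy fewer than $3n_k$ tokens. When $b=0$, the only guide is the empty one.

## 3 Communication model with frozen linear transcripts

Fix an $(a,b)$-forest. We use the model of [2], with a separate bandwidth for each epoch.

> **Causal protocol with bandwidths $W_1,\dots,W_{k-1}\ge1$**
>
> **Settings.** There are players $0,\dots,k$ and $k-1$ epochs.
>
> **Input.** Player $j$ starts with the view $X_j^{(0)}=z_j$.
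>
> **Communication.** In epoch $\ell$, player $j$ receives at most $n_jW_\ell$ bits from each player $i>j$, on a fixed schedule. Each bit from $i$ is a function of $X_i^{(\ell-1)}$, $X_j^{(\ell-1)}$, and the bits $j$ has already received in this epoch. The view $X_j^{(\ell)}$ is $X_j^{(\ell-1)}$ together with the new bits. Senders remember nothing of the exchange.
>
> **Output.** A *$(j,\ell)$-test* is a product $\prod_{i=j}^k\phi_i(X_i^{(\ell)})$, where each $\phi_i$ takes values in $\{0,1\}$.

The view $X_j^{(\ell)}$ depends only on $z_j,\dots,z_k$. A product of two $(j,\ell)$-tests is again a $(j,\ell)$-test.

Now run a hybrid with at most $L$ full layers on a prompt $(\rho,z,\sigma)$, where $\rho$ is a prefix and $\sigma$ is a nonempty suffix. For $\theta\le\infty$, the *$\theta$-record* of the run contains the following data for each layer of index less than $\theta$:

- for a linear layer, the recurrent states at the $k+2$ boundaries of the tables;
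- for a full layer, the reply of each table to each token of $\sigma$.

Its length in bits is at most
$$(k+2)S+L(k+1)W|\sigma|.\tag{1}$$
The record omits attention between tables, which carries far more information.

**Lemma 3.1.** *Together with $\rho$ and $\sigma$, the $\theta$-record determines the hidden states of $\rho$ and $\sigma$ after every layer of index less than $\theta$.*

*Proof.* Induct on the layers. In a linear layer, the state entering $\rho$ or $\sigma$ is either the initial state or a recorded one. In a full layer, $\rho$ attends only to itself, and $\sigma$ needs only itself, $\rho$ and the recorded replies. ∎

**Lemma 3.2 (Freezing).** *Let $\beta\le\theta$. Suppose that at most $b$ full layers have index less than $\beta$, and at most $a-1$ have index in $[\beta,\theta)$. Fix $\rho$, an input $z^*$, and suffixes $\sigma_1,\dots,\sigma_t$ of equal length. Suppose that in each backward layer of index less than $\beta$, the state leaving the suffix is the same in all $t$ runs $(\rho,z^*,\sigma_i)$.*

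*Let $T(z)$ indicate that $(\rho,z,\sigma_i)$ and $(\rho,z^*,\sigma_i)$ have the same $\theta$-record for every $i$. Then $T$ is a $(0,k-1)$-test of a causal protocol with*
$$W_1=\dots=W_b=W,\qquad W_{b+1}=\dots=W_{k-1}=tW.$$

*Proof.* Call $(\rho,z^*,\sigma_i)$ the $i$-th *reference run*. We consider only layers of index less than $\theta$.

**Step 1: The frozen runs.** Define the $i$-th *frozen run* on $z$ as follows. The hidden states of $\rho$ and $\sigma_i$ are held at their reference values. In a linear layer, each table starts from the recurrent state that enters it in the reference run. In a full layer, the tokens of the tables attend as usual.

The players simulate this run with no communication in linear layers. A full layer takes one epoch of bandwidth $W$. The earlier tables first send their maximum scores. These determine the global maxima, since $\rho$ is constant and the receiver's view is available to the senders. The tables then send their partial sums.

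**Step 2: Sharing the early layers.** Before layer $\beta$, the $t$ reference runs agree on all hidden and recurrent states to the left of the suffix. Indeed, full and forward layers are causal, and the backward layers enter this region in the same state.

The $t$ frozen runs therefore perform the same computation on the tables before layer $\beta$, for every $z$. The players simulate this part once and the remaining part $t$ times. Padding the two parts with empty epochs gives the stated bandwidths.

**Step 3: The test.** For each $i$, player $j$ checks that every recurrent state leaving its table has the reference value. It also checks that its replies to $\sigma_i$ have the reference values, computing its sums with the reference global maxima. These checks depend only on its final view.

If $T(z)=1$, then Lemma 3.1 and induction on the layers show that the true and frozen runs coincide. Hence all checks pass.

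Conversely, suppose all checks pass, and that a true run agrees with its frozen run before some layer. If the layer is linear, follow the scan. The state entering the first table has its reference value, and the check of each table gives the same conclusion at the next boundary. If the layer is full, the outputs on $\rho$ and the tables agree by definition. The checked local maxima give the reference global maxima at $\sigma_i$, so the checked sums are the true ones. In both cases the runs agree after the layer, and its record has the reference value. Thus $T(z)=1$. ∎

## 4 Communication lower bound

For a function $\lambda$ from the leaves to $\mathbb F_q$, let its *density* be the fraction of leaves on which it is nonzero. Put
$$P_{j,\lambda}=\sum_u\lambda(u)\prod_{i=j}^k z_i(u^{(i)}).$$

**Lemma 4.1.** *Suppose that $q\ge44k$ and $m\ge16k$, and that a causal protocol satisfies*
$$D_j\ge70k^3W_\ell\qquad\text{for all }j,\ell\ge1\text{ with }j+\ell\le k.\tag{2}$$
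*Then every $(0,k-1)$-test $T$ and every $\lambda$ of density at least $1/8$ satisfy*
$$\big|\mathbb E[T\chi(P_{0,\lambda})]\big|\le2^{-m/(32k)}.$$

The triangular shape of (2) is essential. The fan-outs near the leaves need to exceed only the early bandwidths. The late epochs can therefore be wide enough to run every guide at once.

We first show that removing the rightmost player also removes an epoch.

**Lemma 4.2.** *Let $j<k$ and $\ell\ge1$, and fix $z_j$. Any $\{0,1\}$-valued function $\phi(X_j^{(\ell)})$ is a sum of at most $2^R$ $(j+1,\ell-1)$-tests, where $R=kn_j(W_1+\dots+W_\ell)$.*

*Proof.* There are at most $2^R$ candidates $\mu$ for the string that player $j$ receives in the first $\ell$ epochs. For $i>j$, let $\psi_{i,\mu}$ indicate that each bit of $\mu$ scheduled for player $i$ is the bit that $i$ would send, given $z_j$ and the preceding bits of $\mu$. This is a function of $X_i^{(\ell-1)}$. By induction along $\mu$, player $j$ receives $\mu$ exactly when $\prod_{i>j}\psi_{i,\mu}=1$. Sum these products over the strings with $\phi(z_j,\mu)=1$. ∎

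*Proof of Lemma 4.1.* For $0\le j\le k-1$, let $\epsilon_j$ be the maximum of $|\mathbb E[T\chi(P_{j,\lambda})]|$ over all $(j,k-1-j)$-tests $T$ and all $\lambda$ of density at least $(k-j)/(8k)$. We prove by downward induction that
$$\epsilon_j\le2^{-n_j/(32k)}.$$

Fix a maximizing pair $T,\lambda$. Only the factor of $T$ belonging to player $j$ depends on $z_j$. Write it as $\phi(z_j,z_{>j})$. The other factors are bounded by $1$, so Cauchy–Schwarz gives
$$
\begin{aligned}
\epsilon_j^2&\le\mathbb E_{z_{>j}}\big|\mathbb E_{z_j}[\phi(z_j,z_{>j})\chi(P_{j,\lambda})]\big|^2\\
&\le\mathbb E_{z_j,z_j'}\big|\mathbb E_{z_{>j}}[\phi(z_j,z_{>j})\,\phi(z_j',z_{>j})\,\chi(P_{j+1,\lambda'})]\big|,
\end{aligned}\tag{3}
$$
where $z_j'$ is an independent copy of $z_j$ and
$$\lambda'(u)=\lambda(u)\big(z_j(u^{(j)})-z_j'(u^{(j)})\big).$$

Call $(z_j,z_j')$ *bad* if the two tables agree on at least $h=\lceil n_j/(8k)\rceil$ nodes. The probability of this is at most
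$$\binom{n_j}{h}q^{-h}\le(8ek/q)^h\le2^{-n_j/(8k)}.$$
All nodes of level $j$ have equally many leaves below them. Hence, for a pair that is not bad, $\lambda'$ has density strictly greater than $(k-j-1)/(8k)$.

**Initial step: $j=k-1$.** Here $\phi$ depends only on $z_{k-1}$. Unless the pair is bad, $P_{k,\lambda'}$ is a nonzero linear form in $z_k$, and the inner expectation in the last line of (3) vanishes. Thus $\epsilon_{k-1}^2\le2^{-n_{k-1}/(8k)}$, which suffices.

**Inductive step: $j\le k-2$.** Apply Lemma 4.2 to both copies of $\phi$, with $\ell=k-1-j$. By (2), we have $R\le n_{j+1}/(70k)$ and $n_{j+1}\ge70n_j$. The product of the two copies is a sum of at most $2^{2R}$ $(j+1,\ell-1)$-tests. Unless the pair is bad, the inner expectation therefore has modulus at most
$$2^{2R}\epsilon_{j+1}\le2^{-\left(\frac1{32}-\frac1{35}\right)n_{j+1}/k}\le2^{-n_j/(8k)}.$$
Since $n_j\ge16k$, we obtain $\epsilon_j^2\le2\cdot2^{-n_j/(8k)}\le2^{-n_j/(16k)}$. ∎

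We will apply the lemma to $\sum_w\lambda_wG_w$. This sum equals $P_{0,\lambda}$ when each leaf receives the coefficient of its label. Its density is then the fraction of guides with $\lambda_w\ne0$.

## 5 Lower bound for patterns

We now prove part 2 of Theorem 1.1.

### 5.1 Parameters and strategy

Write $\pi$ as $\mathsf F^{a_0}\mathsf{BF}^{a_1}\cdots\mathsf{BF}^{a_r}$, possibly followed by one more $\mathsf B$. Here $r,a_0\ge0$ and $a_1,\dots,a_r\ge1$. Set
$$D=70K^3\Gamma,\qquad t=D^L,\qquad\Delta=Dt,\qquad q\in[8t,16t]\text{ prime}.\tag{4}$$
Since $K\ge2$ and $L<K$, we have $D\ge560$ and $\log D\le7K\Gamma$. Consequently
$$q\ge\max(44K,2^{12}),\qquad\log q\le8K^2\Gamma.\tag{5}$$
Fix a surjection $\omega:\mathbb F_q\to[D]^L$.

**The task.** The prompt is
$$\#\cdots\#,\ Z_r,\ \dots,\ Z_1,\ Z_0,\ \#.$$
Let $N_s$ be the length of $(Z_s,\dots,Z_0,\#)$, with $N_{-1}=1$, and put $m_s=9\Delta N_{s-1}$.

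- If $a_0=0$, then $Z_0$ is a single element $y_0\in\mathbb F_q$. Otherwise, $Z_0$ is an input on an $(a_0,0)$-forest with $m_0$ roots, and $y_0$ is its path sum for the empty guide.
- For $s\ge1$, $Z_s$ is an input on an $(a_s,L)$-forest with $m_s$ roots, and $y_s=G_{\omega(y_{s-1})}(Z_s)$.

The answer is $y_r$. We have
$$N_s\le(1+27\Delta^{a_s}t)N_{s-1}\le\tfrac12\Delta^{a_s+1}N_{s-1}$$
and $\sum_s(a_s+1)\le|\pi|+1$. So a nonempty padding on the left brings the length to $n=\Delta^{|\pi|+1}$, as stated.

**Matching the pattern.** Fix a hybrid with at most $L$ full layers and $W,S\le\Gamma$. Put $\beta_0=0$. For $s=0,\dots,r$, define:

- $\theta_s$, the index of the $a_s$-th full layer after $\beta_s$, with $\theta_0=0$ if $a_0=0$;
- $\beta_{s+1}$, the index of the first backward layer after $\theta_s$.

An index is $\infty$ if the layer does not exist. The next lemma says that $y_s$ cannot reach the last token before layer $\theta_s$, and cannot travel left before layer $\beta_{s+1}$.

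**Lemma 5.1 (Main lemma).** *Let $0\le s\le r$, and fix the contents $\rho$ of the first $n-N_s$ positions. There are $q$ suffixes, one for each value of $y_s$, such that the $q$ resulting runs agree on:*

*(a) the state entering $\rho$ in every backward layer of index less than $\beta_{s+1}$;*

*(b) the hidden state of the last token after every layer of index less than $\theta_s$.*

To deduce the theorem, take $s=r$, so that $\rho$ is the padding. Suppose that the hybrid's pattern does not contain $\pi$ as a subsequence.

If $\pi$ ends in $\mathsf F$, then $\theta_r=\infty$. By (b), the last token gives the same output on $q$ inputs with different answers.

If $\pi$ ends in $\mathsf B$, then $\beta_{r+1}=\infty$. The hidden states on $\rho$ are determined by $\rho$ and the backward states entering it. By (a), the first token gives the same output on all $q$ inputs. In both cases the hybrid fails.

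### 5.2 The initial step

Let $s=0$. If $a_0=0$, take the suffixes $(y,\#)$ for $y\in\mathbb F_q$. Both conditions are vacuous.

If $a_0\ge1$, we use the argument of Section 5.3, with a single empty guide and the single suffix $\#$ in Step 1. No induction hypothesis is needed, because no layer precedes $\beta_0$.

### 5.3 Inductive step

Fix $\rho$. Write $N=N_{s-1}$, let $z$ range over the values of $Z_s$, and let $k\le K$ be the depth of its forest.

**Step 1: Choosing one suffix for each guide.** For each $z$, apply the induction hypothesis to the prefix $(\rho,z)$. Since $\omega$ is onto, we can select for each guide $w$ a suffix $\sigma_w(z)$ of length $N$ with $\omega(y_{s-1})=w$. By (a), these suffixes send the same states into $z$ in all backward layers before $\beta_s$.

**Step 2: Fixing the suffixes and the records.** Associate with $z$ the tuple of its suffixes and the tuple of $\theta_s$-records of the runs $(\rho,z,\sigma_w(z))$. By (5), a suffix is described by at most $8K^2\Gamma N$ bits. By (1), a record has at most $2K^2\Gamma N$ bits. There are at most $t$ guides. So some value of the two tuples is shared by at least a $2^{-10K^2\Gamma tN}$ fraction of the inputs $z$.

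Choose $z^*$ in this class and put $\sigma_w=\sigma_w(z^*)$. Let $T$ be the indicator in Lemma 3.2 for these suffixes, with $\beta=\beta_s$ and $\theta=\theta_s$. It equals $1$ on the whole class, so
$$\mathbb E[T]\ge2^{-10K^2\Gamma tN}.\tag{6}$$

At most $L$ full layers precede $\beta_s$, and none do when $s=0$. At most $a_s-1$ lie in $[\beta_s,\theta_s)$. Together with Step 1, this verifies the hypotheses of Lemma 3.2. Thus $T$ is a test with bandwidth $\Gamma$ in the first $b=k-a_s$ epochs and $t\Gamma$ in the others.

Condition (2) also holds. For $j<a_s$, we have $D_j=\Delta=70K^3t\Gamma$. For $a_s\le j<k$, the constraint $j+\ell\le k$ forces $\ell\le b$, and $D_j=70K^3\Gamma$. Lemma 4.1 now gives, whenever every $\lambda_w$ is nonzero,
$$\Big|\mathbb E\Big[T\chi\Big(\sum_w\lambda_wG_w\Big)\Big]\Big|\le2^{-m_s/(32K)}\le2^{-19K^2\Gamma tN}.\tag{7}$$

**Step 3: Finding a guide whose answer takes every value.** Suppose that each $G_w$ misses some value $\eta_w$ on the support of $T$. On this support,
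$$\sum_{\lambda_w\ne0}\chi\big(\lambda_w(G_w-\eta_w)\big)=-1\qquad\text{for every }w.$$
Multiply these identities over $w$, multiply by $T$, and take expectations. The expansion has at most $q^t$ terms, each bounded by (7). Hence
$$\mathbb E[T]\le q^t\,2^{-19K^2\Gamma tN}\le2^{-11K^2\Gamma tN},$$
which contradicts (6).

So there is a guide $w$ such that, for every $y\in\mathbb F_q$, some $z^y$ satisfies $T(z^y)=1$ and $G_w(z^y)=y$. The suffix $(z^y,\sigma_w)$ has $y_s=y$, and all $q$ runs $(\rho,z^y,\sigma_w)$ have the same $\theta_s$-record.

Lemma 3.1 gives (b). The record contains the backward states entering $\rho$ before layer $\theta_s$, and no backward layer has index in $[\theta_s,\beta_{s+1})$. This gives (a) and completes the induction. ∎

## 6 Lower bound for late backward scans

We prove part 2 of Theorem 1.3. Use (4) with $K=k=L+1$ and $\Gamma=W$. Take a $(1,L)$-forest with $m=400k^3St$ roots. The prompt is $(z,w)$, where the guide $w$ is one token, and the answer is $G_w(z)$. The length is at most
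$$3mt=1200k^3S\,(70k^3W)^{2L}\le S\,(CL^3W)^{2L}.$$

**Step 1: Fixing the records.** Apply Lemma 3.2 with an empty prefix and the $t$ guides as suffixes. Let $\theta=\infty$, and let $\beta$ be the index of the first backward layer, or $\infty$ if there is none. All full layers precede $\beta$, so the hypotheses hold for every $z^*$.

Chain-of-thought tokens are generated after the prompt has been processed and do not change its hidden states. They read the prompt through the full layers and the recurrent states at its right end. Add to the record the replies of the tables to these tokens. Lemmas 3.1 and 3.2 extend by treating the generated tokens in order. Their hidden states are determined by the record, and each table checks the new replies using states it already knows.

With at most $S/W$ generated tokens, the record of one run has at most $3k^2S$ bits. Let $\tau$ be a tuple of records for the $t$ guides, and let $T_\tau(z)$ indicate that $z$ produces $\tau$. Then $T_\tau$ is a test with all bandwidths equal to $W$. Moreover, $\tau$ determines the vector $o(\tau)\in\mathbb F_q^t$ of outputs.

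**Step 2: Counting correct answers.** Put $G=(G_w)_w$ and $\epsilon=2^{-m/(32k)}$. For $y\in\mathbb F_q^t$, Fourier inversion gives
$$
\begin{aligned}
\Pr[T_\tau=1,\ G=y]&=q^{-t}\sum_{\lambda\in\mathbb F_q^t}\chi(-\langle\lambda,y\rangle)\,\mathbb E[T_\tau\chi(\langle\lambda,G\rangle)]\\
&\le2^tq^{-7t/8}\,\mathbb E[T_\tau]+\epsilon.
\end{aligned}
$$
Here at most $2^tq^{t/8}$ vectors $\lambda$ have density below $1/8$, and Lemma 4.1 bounds all other terms.

At most $2^tq^{5t/8}$ vectors $y$ agree with $o(\tau)$ in at least $3t/8$ coordinates. Sum over these $y$ and over $\tau$. The probability over $z$ that the hybrid is correct on at least $3t/8$ guides is then at most
$$(4q^{-1/4})^t+2^{3k^2St}q^t\epsilon\ \le\ 2^{-t}+2^{(3+8-12.5)k^2St}\ \le\ \tfrac18,$$
where we used (5) and $W\le S$. Its success probability over $(z,w)$ is therefore at most $3/8+1/8=1/2$. ∎

## 7 Conclusion

Once the linear stacks of a hybrid may scan in both directions, the only inclusions between patterns are those obtained by leaving layers idle. Each backward scan followed by attention adds power that no constant number of further full layers supplies.

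The tasks are synthetic, and the results concern representation only. Three questions remain open. Our patterns merge backward scans that have no full layer between them, so we do not separate different numbers of scans within one stack. For patterns ending in $\mathsf B$, we do not know whether the answer can always be moved to the last token. Finally, we do not know whether the exponent in Theorem 1.3 must decay with $L$.

## A Upper bounds

In both tasks $q\le n$. We represent field elements and guides by integers in $[0,q]$. With $p=O(\log n)$, the rounded mean of a known number of such integers, at most $n$, determines their sum. We use three operations.

**Sum.** Designated tokens supply their values and all others supply $0$. One forward averaging layer gives the sum to the last token.

**Broadcast.** The last token supplies its value and all others supply $0$. One backward averaging layer gives the value to every token.

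**Gather.** This is a standard retrieval head. Each token has an integer address $\kappa\in[0,n]$ and a target $\kappa^*\in[0,n]$. The key $(\kappa,\kappa^2)$ and the query $(p+1)(2\kappa^*,-1)$ give the score
$$(p+1)\big((\kappa^*)^2-(\kappa-\kappa^*)^2\big).$$
Suppose some earlier token has the target address. Then matching tokens have weight $1$. All other weights are at most $e^{-(p+1)}$ and round to $0$. So the head averages the values of the matching tokens.

**Lemma A.1.** *If every token of an $(a,b)$-forest holds $w$, then $a$ gather layers and one sum layer deliver $G_w(z)$ to the last token.*

*Proof.* Below each node $u$ of level $a-1$, the guide selects a path of $b+1$ descendants. These descendants lie to the left of $u$ and can recognize themselves from $w$. They take the position of $u$ as their address, and all tokens on no selected path take address $0$.

Each selected descendant supplies two numbers: an indicator that its entry is zero, and the discrete logarithm of its entry (or $0$ for a zero entry). The two sums determine the product along the path. After one gather, $u$ multiplies this product by its own entry and keeps the result as its value.

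The next $a-1$ layers process levels $a-2,\dots,0$. Each node gathers the sum of the values of its $\Delta$ children and multiplies it by its own entry in $\mathbb F_q$. By distributivity, the values of the roots add up to $G_w(z)$, which the sum layer delivers. Each token stores only constantly many numbers throughout. ∎

**Construction for Theorem 1.1.** Bring $y_0$ to the last token by Lemma A.1, or by one sum layer if $a_0=0$. For $s=1,\dots,r$, broadcast $y_{s-1}$ and apply Lemma A.1 to $Z_s$ with guide $\omega(y_{s-1})$. If $\pi$ ends in $\mathsf B$, finish by broadcasting $y_r$. This is a basic hybrid of pattern $\pi$.

**Construction for Theorem 1.3.** Broadcast $w$ and apply Lemma A.1 with $a=1$. If $w$ is also written at the front of the prompt, both the broadcast and the sum can be replaced by gathers. This gives an ordinary three-layer Transformer. ∎
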